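\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Scaling exponents in critical random matrix ensembles with non-Gaussian hopping: a failure of the virial expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider critical random matrices with off-diagonal entries $b\,h_{xy}/|x-y|$, where the $h_{xy}$ are independent copies of a bounded symmetric variable $h$. The diagonal disorder contains a Cauchy component of arbitrary fixed width. For small $b$ the virial expansion predicts scaling exponents proportional to $b\av{|h|}$. We prove that this prediction is in general wrong already in the leading order. Up to $o(b)$, the fractal dimensions $d_q$, $q>1$, and the decay exponent of the time-averaged return probability are obtained by replacing $h$ with a Gaussian variable of the same covariance. Thus the limits of weak hopping and large size need not commute, although Chalker's ansatz survives in this order. In the unitary class, the limiting ratio of the true exponent to the perturbative one takes exactly the values in $[\sqrt\pi/2,\infty)$.
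\end{abstract}

\section{Introduction}

Critical eigenstates $\psi_j$ of a disordered Hamiltonian $H$ on $N$ sites are described by the scaling of their moments at an energy $E$,
\begin{equation}\label{Iq}
I_q(N)=\frac1N\sum_x\Big\langle\sum_j|\psi_j(x)|^{2q}\delta(E-E_j)\Big\rangle\sim N^{-(q-1)d_q}.
\end{equation}
The corresponding dynamical quantity is
\begin{equation}\label{Pi}
\Pi_N(\eta)=\frac{\eta}{\pi N}\sum_x\av{|(H-E-i\eta)^{-1}_{xx}|^2}\sim\eta^{1-\mu},\qquad 1\ll 1/\eta\ll N .
\end{equation}
Its integral over $E$ is the return probability, averaged over time with the weight $2\eta e^{-2\eta t}$. Chalker's ansatz \cite{CD} states that $1-\mu=d_2$ in one dimension.

For the Gaussian power-law banded ensemble \cite{MFD} with small band width $b$, Kravtsov, Ossipov and Yevtushenko \cite{KOY} checked the ansatz to order $b^2$; see also \cite{KOYC}. In the unitary class both exponents start with $\pi b/\sqrt2$, the value of $d_2$ found in \cite{ME}. Their method, the virial expansion, expands in $b$ first and reads the exponent from the coefficient of $\ln N$. This presupposes that the same power law holds for $b\ln N\ll1$ and for $b\ln N\gg1$. The cancellation of the terms $b^2\ln^2N$ found in \cite{KOY} supports this in the Gaussian case.

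The first order of the expansion has been applied to a wide class of critical ensembles \cite{FOR,MG,BG}, and model dependence is usually expected only in the subleading terms \cite{KOY}. For hopping $b\,h_{xy}/|x-y|$ and diagonal entries with density $\rho$ it gives (Eqs.~(29)--(32) of \cite{BG})
\begin{equation}\label{vir}
d_q^{\rm vir}=c_q\av{|h|}b,\qquad c_q=4\sqrt\pi\,\rho(E)\frac{\Gamma(q-1/2)}{\Gamma(q)} .
\end{equation}
A diluted, hence non-Gaussian, ensemble was studied numerically in \cite{VMR}. The recent rigorous work \cite{FYY} on power-law band matrices concerns large band widths. We know of no published result that tests (\ref{vir}) rigorously in the limit $N\to\infty$ at fixed $b$.

Here we determine how far (\ref{vir}) can be from the true exponent. Let $H$ be Hermitian with independent entries
\begin{equation}\label{model}
H_{xx}=V_x=V'_x+\omega_x,\qquad H_{xy}=\frac{b\,h_{xy}}{|x-y|}\quad(x<y).
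\end{equation}
We make two assumptions.
\begin{itemize}
\item The $V'_x$ are i.i.d.\ with an arbitrary law, and the $\omega_x$ are independent centred Cauchy variables of fixed width $\gamma>0$. The density of $V_x$ is $\rho$.
\item The $h_{xy}$ are copies of a bounded variable $h$ which has the same law as $-h$, with $\av{|h|^2}=1/2$. Either $h$ is real (orthogonal class) or $\av{h^2}=0$ (unitary class).
\end{itemize}
Let $g$ be the centred Gaussian variable with the covariance of $h$. Then $\av{|g|}=1/\sqrt\pi$ in the orthogonal class and $\av{|g|}=\sqrt{\pi/8}$ in the unitary class.

\begin{theorem}\label{main}
Fix the laws in (\ref{model}), $E\in\mathbb R$ and $q>1$, and put $N_b=\exp(b^{-1}\ln^2b)$. As $b\to0$,
\begin{align}
-\frac{\ln I_q(N)}{(q-1)\ln N}&=c_q\av{|g|}b+o(b)&&\text{uniformly in } N\ge N_b,\label{T1}\\
\frac{\ln\Pi_N(\eta)}{\ln\eta}&=c_2\av{|g|}b+o(b)&&\text{uniformly in } N_b\le1/\eta\le N/4.\label{T2}
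\end{align}
On the other hand, for fixed $N$,
\begin{equation}\label{T3}
-\frac{\ln[I_q(N)/\rho(E)]}{q-1}=c_q\av{|h|}b\sum_{k=2}^N\frac1k+o(b).
\end{equation}
\end{theorem}

Eq.~(\ref{T3}) is the known perturbative result (\ref{vir}). The new statements are (\ref{T1}) and (\ref{T2}). They give $d_q=c_q\av{|g|}b+o(b)$ and $1-\mu=d_2+o(b)$, whether the exponents are defined by upper or by lower limits. Hence
\begin{equation}\label{ratio}
\lim_{b\to0}\frac{d_q}{d_q^{\rm vir}}=\frac{\av{|g|}}{\av{|h|}} .
\end{equation}
Since $\av{|h|}\le1/\sqrt2$, the ratio is at least $\sqrt\pi/2$ in the unitary class. To see that every larger value also occurs, let $h$ have a uniform phase, with $|h|=(2\theta)^{-1/2}$ with probability $\theta$ and $h=0$ otherwise. The ratio is then $\sqrt{\pi/4\theta}$, for any $0<\theta\le1$. Random signs give the range $[\sqrt{2/\pi},\infty)$ in the orthogonal class. On the other hand, take $E=0$ and Gaussian $V'$ of variance $1/2$. In the unitary class $c_2\av{|g|}$ then tends to the value $\pi/\sqrt2$ of \cite{ME,KOY} as $\gamma\to0$, for every $h$.

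The mechanism is the following. A state spreads by resonating with distant states. For $b\ln N\ll1$ both partners occupy single sites and are coupled by one matrix entry. For $b\ln N\gg1$ the distant partner is itself spread over many sites, and the coupling obeys the central limit theorem. The picture of successive resonances, and the idea that they renormalize the distribution of couplings, are due to Levitov \cite{Lev}. The main difficulty in a proof is that $I_q$ is dominated by events whose probability is a negative power of $N$. We use Lloyd's Cauchy averaging \cite{Lloyd} and a block version of the fractional moment method \cite{AM}, with Hilbert--Schmidt bounds of the type used in \cite{AENSS}.

The paper is organized as follows. Section~\ref{s2} expresses $I_q$ and $\Pi_N$ through the norm of one vector. Section~\ref{s3} follows this vector as the system grows, and Section~\ref{s4} gives a first bound on the probability of a resonance. Section~\ref{s5} converts any such bound into a lower bound on the exponents. This shows that eigenstates are spread, which yields the sharp resonance probability in Section~\ref{s6}. The matching upper bound is proved in Section~\ref{s7}. A decoupling estimate and Eq.~(\ref{T3}) are proved in the appendices.

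\section{Representation for the moments and the return probability}\label{s2}

We write $T$ for the off-diagonal part of $H$, defined on all of $\mathbb Z$, and $1_S$ for the projection on a set $S$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert--Schmidt for matrices. Throughout, $b$ is small and $p=q-1$. The constants $c,C>0$ and the symbol $o(\cdot)$, which refers to $b\to0$, are uniform in all sizes and in $E$ on compact sets. We fix $s=0.99$ and write
\[
Y\prec a\quad\text{if}\quad\av{Y^s}\le Ca^s .
\]

Put the site $x$ of (\ref{Iq}) and (\ref{Pi}) at the origin, and let $\Lambda$ be the set of the other sites. For $\zeta=E+i\eta$ let $G_\Lambda=(H_\Lambda-\zeta)^{-1}$, extended by zero, and
\[
t=T\delta_0,\qquad u_\Lambda=\delta_0-G_\Lambda t,\qquad Z_\Lambda=\|u_\Lambda\|^2,\qquad\Sigma_\Lambda=t^*G_\Lambda t .
\]
Unless stated otherwise $\eta=0$. All inverses then exist almost surely.

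The zeroth column of the full resolvent is $u_\Lambda/(V_0-\zeta-\Sigma_\Lambda)$, and $\eta+\im\Sigma_\Lambda=\eta Z_\Lambda$. A real $E$ is an eigenvalue when $V_0=E+\Sigma_\Lambda$. The eigenvector is then $u_\Lambda$, and $\partial_E(E+\Sigma_\Lambda)=Z_\Lambda$. Averaging over $V_0$ shows that the origin contributes
\begin{equation}\label{rep}
\av{\rho(E+\Sigma_\Lambda)Z_\Lambda^{-p}}\quad\text{and}\quad\av{\rho_{\eta Z_\Lambda}(E+\re\Sigma_\Lambda)Z_\Lambda^{-1}}
\end{equation}
to $NI_q$ and $N\Pi_N$ respectively. Here $\rho_a$ is $\rho$ convolved with the Cauchy density of width $a$. For $\eta\le1$ both prefactors lie between $c(1+|\Sigma_\Lambda|)^{-2}$ and $C$.

\begin{lemma}\label{lloyd}
Let $P_i$ be orthogonal projections with sum $1$, let $\omega_i$ be independent Cauchy variables of width $\gamma$, and let $G(\zeta)=(B+\sum_i\omega_iP_i-\zeta)^{-1}$. If $\im B\le0$ and $\eta>0$, then
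\begin{equation}\label{weg}
\av{\im v^*G(\zeta)v}\le\|v\|^2/\gamma .
\end{equation}
If $B$ is Hermitian, then for fixed matrices $M_1,M_2$, with an absolute constant $C$,
\begin{equation}\label{weak}
\Pr(\|M_1G(E)M_2\|>w)\le C\|M_1\|\|M_2\|/(\gamma w).
\end{equation}
\end{lemma}

\begin{proof}
For $\eta>0$ the function $F=v^*Gv$ is bounded and analytic in each $\omega_i$ in the lower half-plane, and $\im F\ge0$. The averages of $F$ and of $e^{i\theta F}$, $\theta>0$, are therefore their values at $\omega_i=-i\gamma$, where $|F|\le\|v\|^2/\gamma$. This proves (\ref{weg}). Letting $\eta\to0$ shows that $v^*G(E)v$ is a Cauchy variable with centre and width bounded by $\|v\|^2/\gamma$. Polarization gives (\ref{weak}) for vectors.

For independent standard Gaussian vectors $\xi,\xi'$ and any matrix $M$, the Paley--Zygmund inequality gives $\Pr(|\xi'^*M\xi|\ge\|M\|/2)\ge c$. Apply this to $M=M_1GM_2$, and use the vector case for $M_1^*\xi'$ and $M_2\xi$.
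\end{proof}

By the Schur complement formula, the lemma applies to $1_SG_\Lambda1_S$ when only the $\omega_x$ with $x\in S$ are averaged. Eq.~(\ref{weak}) implies $\|M_1GM_2\|\prec\|M_1\|\|M_2\|$. Eq.~(\ref{weg}) says that the mean spectral measure of $v$ has density at most $C\|v\|^2$.

\section{Growth of the system by shells}\label{s3}

Let $\Lambda_R=\{0<|x|<R\}$. Call the sites $|x|<R$ inner and the others outer, and condition on all entries between inner sites. Put $G=G_{\Lambda_R}$ and $u=u_{\Lambda_R}$. Introduce the diagonal matrices
\[
D_{xx}=b(R-|x|)^{-1/2}\quad(|x|<R),\qquad\Omega_{xx}=(R|x|)^{-1/4}\quad(x\in\Lambda_R),
\]
which vanish elsewhere. The influence of the outer sites is controlled by
\[
\alpha=\|DG\Omega\|,\qquad\beta=\|Du\| .
\]
We will use that $D\ge bR^{-1/2}$ and $\Omega\ge R^{-1/2}$ on their supports. Also, $\av{\|1_{|x|\ge R}Tf\|^2}\le C\|Df\|^2$ for any fixed matrix $f$ with inner rows.

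Given such an $f$, a fixed matrix $a$ with outer rows, and a finite set $S$ of outer sites, define
\[
f^S=f+G_{\Lambda_R\cup S}1_S(a-Tf).
\]
The inner part of $f^S-f$ equals $-GT1_Sf^S$. For $f=u$ and $a=0$ we have $u^S=u_{\Lambda_R\cup S}$.

\begin{lemma}\label{decay}
Suppose that $\|Df\|+\|a\|\le A$ and that row $x$ of $a$ has norm at most $A|x|^{-1/2}$. Let $M$ be a fixed matrix with outer columns.

(i) We have $\Pr(\|Mf^S\|>w)\le C\|M\|A/w$ and $\|\Omega(f^S-f)\|\prec\alpha A$.

(ii) Let $\ell>0$ and $\Theta=1+(1+\alpha)\sqrt{R/\ell}$. If the columns of $M$ lie in an interval $B$ at distance $L>0$ from $[-R-\ell,R+\ell]$, then
\[
\|Mf^S\|\prec(|B|/L)^{1/4}\,\Theta\|M\|A .
\]
\end{lemma}

\begin{proof}
For (i), apply (\ref{weak}) on $S$ at fixed $T$. Then average over $T$, using $\av{\|1_S(a-Tf)\|^2}\le CA^2$ and $\av{\|\Omega GT1_S\|^2}\le C\alpha^2$.

We prove (ii) for all $B$ and $M$ by induction on $|S|$. Denote its implicit constant by $C_1$. The case $L<16|B|$ follows from (i), and the case $B\cap S=\emptyset$ is trivial. Otherwise put $S'=S\setminus B$. Then
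\[
f^S=f^{S'}+G_{\Lambda_R\cup S}1_{B\cap S}(a-Tf^{S'}),\qquad Mf^{S'}=0 .
\]
Eq.~(\ref{weak}) on $B\cap S$ gives $\av{\|Mf^S\|^s}\le C\|M\|^s\langle\|1_B(a-Tf^{S'})\|^s\rangle$. The rows of $T$ in $B$ are independent of $f^{S'}$. We split the last norm into four parts.
\begin{itemize}
\item The source satisfies $\|1_Ba\|\le A\sqrt{|B|/L}$.
\item By (i), the inner part of $f^{S'}$ has norm $\prec\sqrt R(b^{-1}+\alpha)A$. Applying $1_BT$ gains a factor $b\sqrt{|B|}/(L+\ell)$, so its contribution is $\prec\sqrt{|B|/L}\,\Theta A$.
\item By (i), the outer sites at distance at least $L/4$ from $B$ contribute $\prec b\sqrt{|B|/L}\,A$.
\item The remaining sites of $S'$ lie in intervals $B_i^\pm$ at distances in $[2^i,2^{i+1})$ from $B$, with $2^i<L/4$. They are at distance at least $L/2$ from $[-R-\ell,R+\ell]$. We apply the induction hypothesis to the matrices $1_BT1_{B_i^\pm}$, whose squared norms are at most $Cb^2\min(1,|B|/2^i)$.
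\end{itemize}
Since
\[
\sum_i\min(1,|B|/2^i)^{s/2}(2^i/L)^{s/4}\le C(|B|/L)^{s/4},
\]
we obtain (ii) with the constant $C(1+b^sC_1)$. This is at most $C_1$ if $C_1$ is large and $b$ is small.
\end{proof}

We now choose the shells adaptively. Let $R_0=1$ and $R_{k+1}=K_kR_k$, where $K_k$ is the least power of $4$ with $K_k\ge\max(4,\alpha_k^4)$. The index $k$ marks quantities of the system $\Lambda_{R_k}$. The symbols $\av{\cdot}_k$ and $\Pr_k$ denote conditioning on the entries between sites $|x|<R_k$. Under this conditioning all other entries keep their original law.

\begin{lemma}\label{step}
There are variables $X_k\ge0$, determined by the entries between sites $|x|<R_{k+1}$, such that $\av{X_k^s}_k\le C$ and
\begin{align}
\alpha_{k+1}&\le\min(\alpha_k/2,1)+bX_k,\label{a}\\
\|D_{k+1}(u_{k+1}-u_k)\|&\le bX_k\beta_k,\label{b}\\
\|\Omega_k(u_{k+1}-u_k)\|&\le X_k\alpha_k\beta_k,\label{c}\\
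|\Sigma_{k+1}-\Sigma_k|&\le X_k\beta_k^2.\label{d}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $k$, use a prime for $k+1$, and let $S=\Lambda_{R'}\setminus\Lambda_R$. In the setting of Lemma~\ref{decay} we claim that $\|D'(f^S-f)\|\prec bA$.

By part (i), the inner sites contribute $\prec bK^{-1/2}\alpha A\le bA$, and the outer sites with $|x|\le3R'/4$ contribute $\prec bA$. The other sites form intervals $2^i\le R'-|x|<2^{i+1}\le R'/4$, on each of which $D'$ has norm at most $Cb$. Apply part (ii) with $\ell=R'/2-R$, so that $\Theta\le C$. Each interval contributes $\prec(2^i/R')^{1/4}bA$, and summing the $s$-th moments proves the claim.

The choice $f=u$, $a=0$ gives (\ref{b}). The choice $f=K^{-1/4}G\Omega$, $a=\Omega'1_S$ has $f^S=G'\Omega'$ and allows $A=3$. Moreover $\|D'f\|\le K^{-3/4}\alpha\le\min(\alpha/2,1)$, which gives (\ref{a}). Eq.~(\ref{c}) is part (i). Finally, $\Sigma'-\Sigma=v^*G'v$ with $v=1_STu$, so (\ref{d}) follows from (\ref{weak}). We take for $X_k$ the least nonnegative number satisfying all four inequalities.
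\end{proof}

Introduce the ordinary and the weighted norm of $u_k$,
\[
z_k=\|u_k\|,\qquad\hat z_k^2=\frac{R_k\beta_k^2}{b^2}=\sum_x\frac{|u_k(x)|^2}{1-|x|/R_k},\qquad e_k=1-\frac{z_k^2}{\hat z_k^2} .
\]
Thus $\hat z_k\ge z_k\ge1=\hat z_0$, and $e_k$ is small when $u_k$ lives far from the boundary. Set $X_{-1}=0$. By (\ref{a}),
\begin{equation}\label{K}
K_k\le4(1+bX_{k-1})^4,\qquad\Delta_k:=\sqrt{K_k}\,bX_k\le2(1+bX_{k-1})^2bX_k .
\end{equation}
The weight $|x|/(R-|x|)$ drops at least by a factor $4$ in each step. Hence (\ref{b}) gives
\begin{equation}\label{z}
\|u_{k+1}-u_k\|\le\Delta_k\hat z_k,\qquad\hat z_{k+1}\le\hat z_k\big(\sqrt{1-3e_k/4}+\Delta_k\big).
\end{equation}
Put $\sigma_k=\ln(1+bX_k)$ and $\mathcal A_m=\sum_{k<m}\sigma_k$. For every realization,
\begin{equation}\label{count}
\sum_{k<m}e_k+\sum_{k\le m}\min(\alpha_k,2)+\sum_{k\le m}\log_4(K_k/4)\le C\mathcal A_m .
\end{equation}
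For the first sum, add the inequalities $\ln(\hat z_{k+1}/\hat z_k)\le-3e_k/8+\ln(1+2\Delta_k)$ and use $\hat z_m\ge\hat z_0$. The other two sums are bounded by (\ref{a}) and (\ref{K}).

Call step $k$ \emph{regular} if $\alpha_k\le b^{1/10}$ and $e_k\le b^{1/10}$. By (\ref{count}), at most $Cb^{-1/10}\mathcal A_m$ steps $k<m$ are irregular. At a regular step $K_k=4$ and $\hat z_k\le2z_k$. The relative amplitude in the new shell,
\[
W_k=\|1_{|x|\ge R_k}u_{k+1}\|/z_k ,
\]
then satisfies, by Lemma~\ref{decay}(i),
\begin{equation}\label{tail}
\Pr\nolimits_k(W_k>w)\le Cb/w .
\end{equation}

\section{Resonance probability: reduction to a sum of independent terms}\label{s4}

Consider a regular step with $R=R_k\ge1/b$. All averages in this section are conditional, and we rescale $u$ so that $\|u\|=1$. Then
\[
\beta\le2b/\sqrt R,\qquad\|DG\|\le\alpha\sqrt R,\qquad\|G\|\le\alpha R/b .
\]
Fix a small $\delta$ which is a negative power of $4$. Cut the shell $S=\Lambda_{4R}\setminus\Lambda_R$ into intervals of length $\delta R$, and discard the two that touch $\Lambda_R$. For each remaining interval $J$ let $T_J=1_JT1_{|x|<R}$, let $T_J'$ be an independent copy of $T_J$, and put
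\[
v=T_Ju,\qquad\Xi=T'_JGT_J'^*,\qquad\kappa=b^{3/4}/R .
\]
Let $\lambda_j,\varphi_j$ be the eigenvalues and normalized eigenvectors of $H_J-E-\Xi$. They are independent of $v$. The mean number of resonances in $J$ is
\[
n_J(w)=\av{\#\{j:\ |\lambda_j|\le\kappa,\ |\varphi_j^*v|>w|\lambda_j|\}} .
\]

\begin{lemma}\label{red}
For fixed $\delta$ and $0<\varepsilon<w$, with $C$ independent of these parameters,
\[
\sum_Jn_J(w+\varepsilon)-o(b)\le\Pr(W_k>w)\le\sum_Jn_J(w-\varepsilon)+C\sqrt\delta\,b/\varepsilon+o(b).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{decay}(i), the norm of $u^S$ on the discarded intervals exceeds $\varepsilon/2$ with probability at most $C\sqrt\delta\,b/\varepsilon$. In the rest of the proof constants may depend on $\delta$. Call a quantity \emph{negligible} if its norm exceeds any fixed positive level with probability $o(b)$.

\emph{Step 1: $1_J(u^S-u^J)$ is negligible.} The resolvent identity gives
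\[
1_J(u^S-u^J)=M_1^*G_{\Lambda_R\cup S}M_2,\quad M_1=1_{S\setminus J}TG_{\Lambda_R\cup J}1_J,\quad M_2=1_{S\setminus J}Tu^J .
\]
By (\ref{weak}) on $S\setminus J$, it suffices to show that $\av{\min(1,\|M_1\|\|M_2\|)}=o(b)$. In the setting of Lemma~\ref{decay} we have
\begin{equation}\label{leak}
\|1_{S\setminus J}T(f^J-f)\|\prec bA .
\end{equation}
To see this, cut $J$ into dyadic intervals $B$ according to the distance from its ends. The matrices $1_{S\setminus J}T1_B$ are independent of $f^J$ and have norm at most $Cb$. Part (ii) with $\ell=\delta R/2$ therefore bounds the contribution of $J$. The inner sites contribute $-Mf^J$ with $M=1_{S\setminus J}TGT1_J$. Here $\av{\|M\|^2}\le Cb^2\|DG\|^2/R\le Cb^2$, and (\ref{weak}) at fixed $T$ completes the proof of (\ref{leak}).

Taking $f=0$, $a=1_J$ gives $\|M_1\|\prec b\sqrt R$. Taking $f=u$, $a=0$ gives $\|M_2\|\le\|1_STu\|+Y$ with $Y\prec b^2/\sqrt R$. Also $\av{\|1_STu\|^2}\le Cb^2/R$. By H\"older's inequality,
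\begin{align*}
\av{\min(1,\|M_1\|\|M_2\|)}&\le\av{(\|M_1\|\|1_STu\|)^{3/5}}+\av{(\|M_1\|Y)^{s/2}}\\
&\le C(b^{6/5}+b^{3s/2})=o(b).
\end{align*}

\emph{Step 2: only one interval contributes.} The norms $\|1_Ju^J\|$ are independent for different $J$, and each exceeds a fixed level with probability $O(b)$. So their root sum of squares differs negligibly from their maximum. The tail probability of the maximum is the sum of the individual ones, up to $O(b^2)$.

\emph{Step 3: only one level contributes.} We have $1_Ju^J=-Qv$ with $Q=(H_J-E-T_JGT_J^*)^{-1}$. Put $Q'=(H_J-E-\Xi)^{-1}$. Appendix~\ref{appA} shows that $(Q-Q')v$ is negligible. In
\[
\|Q'v\|^2=\sum_j|\varphi_j^*v|^2/\lambda_j^2
\]
the terms with $|\lambda_j|>\kappa$ have total mean at most $C\av{\|v\|^2}/\kappa\le Cb^{5/4}$, by (\ref{weg}).

For the other terms we use Minami's estimate \cite{Min,GV}. It states that for any fixed Hermitian matrix on $J$ plus an i.i.d.\ diagonal with bounded density, the number $m$ of eigenvalues in an interval of length $2\kappa$ satisfies $\av{m(m-1)}\le C(\kappa|J|)^2$. Here this is $O(b^{3/2})$, and the lemma follows.
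\end{proof}

We need two facts about $n_J$. The first concerns the density of the $\lambda_j$. An off-diagonal entry of $\Xi$ has second moment at most $C_\delta(b/R)^4\|G\|^2$, and a diagonal entry at most $R$ times this. Thus
\begin{equation}\label{Xi}
\av{\|\Xi\|^2}\le C_\delta b^2 .
\end{equation}
By (\ref{rep}) with $p=0$, the mean density of the $\lambda_j$ at $\lambda$ is $\sum_{y\in J}\av{\rho(E+\lambda+\Xi_{yy}+\Sigma_y)}$, where $\Sigma_y$ is the self-energy of the site $y$ in $H_J-\Xi$. By (\ref{weak}) and (\ref{Xi}), $\Xi_{yy}+\Sigma_y\to0$ in probability. Therefore
\begin{equation}\label{dos}
\text{the mean density of the $\lambda_j$ on $[-\kappa,\kappa]$ is }|J|(\rho(E)+o(1)).
\end{equation}

The second fact concerns the coupling. Let $y_J$ be the distance from $J$ to the origin. Regularity gives $\sum_x|u(x)|^2|x|/R=o(1)$. Hence for a fixed unit vector $\varphi$ on $J$,
\begin{equation}\label{sum}
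\begin{gathered}
\varphi^*v=\frac b{y_J}\sum_{x,y}c_{xy}h_{yx},\\
\sum|c_{xy}|^2=1+O(\delta)+o(1),\qquad\sum|c_{xy}|^4\le C_\delta\sum_y|\varphi(y)|^4 ,
\end{gathered}
\end{equation}
where the $h_{yx}$ are independent copies of $h$ or $\bar h$.

By the Paley--Zygmund inequality, $\Pr(|\varphi^*v|>b/2y_J)\ge c$. Together with (\ref{dos}) this gives $\sum_Jn_J(3/2)\ge cb$. Lemma~\ref{red} now yields
\begin{equation}\label{crude}
\Pr\nolimits_k(W_k>1)\ge cb\qquad\text{at regular steps with }R_k\ge1/b .
\end{equation}

\section{Scaling exponents: the lower bound}\label{s5}

Resonances increase $z_k$, but a later shell can detune an earlier resonance. The next lemma shows that this does not affect the exponent in the first order.

\begin{lemma}\label{lower}
Fix $p,\tau>0$ and $0<\delta<1$, and put $p'=(1-\delta)p$. Let $R_*\ge1$, possibly depending on $b$. Suppose that at all regular steps with $R_k\ge R_*$,
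\begin{equation}\label{hyp}
\av{\big(1-(1+W_k^2)^{-p'}\big)1_{W_k>\delta}}_k\ge\tau b\ln4 .
\end{equation}
Then for every integer $r\ge1$ and every finite $\Lambda\supset\Lambda_r$,
\[
\av{\|1_{|x|<r}u_\Lambda\|^{-2p}}\le C(r/R_*)^{-(\tau-o(1))b}.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\log_4r\rfloor$, and let $\nu\le n$ be the first $k$ with $R_{k+1}>r$. This is a stopping time, because $K_k$ is known before step $k$. Replace step $\nu$ by the passage to $\Lambda$, so that $u_{\nu+1}=u_\Lambda$. By Lemma~\ref{decay}(i), Eq.~(\ref{c}) still holds with a suitable $X_\nu$. Put $X_k=0$ for $k>\nu$, and $\mathcal A=\sum_k\sigma_k$. Since $\av{e^{s\mathcal A}}\le(1+Cb^s)^{n+1}$,
\begin{equation}\label{act}
\Pr(\mathcal A>\sqrt b\,n)\le Ce^{-\sqrt b\,n/2}.
\end{equation}

\emph{Counting resonances.} Let $L=\lceil b^{-3/4}\rceil$. Call a step $k<\nu$ \emph{active} if it is regular, $R_k\ge R_*$, and none of the previous $L$ steps is a jump. Call an active step a \emph{jump} if $W_k>\delta$ and $bX_k\le b^{-1/50}$. Put $\xi_k=\ln(1+W_k^2)$ if $k$ is a jump and $bX_l\le b^{1/10}$ for all $k<l\le k+L$. Otherwise put $\xi_k=0$.

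The condition on $X_k$ fails with probability $O(b^{1.02s})=o(b)$. Given the outcome of step $k$, the condition on the $X_l$ fails with probability $O(Lb^{0.9s})=o(1)$. So at an active step (\ref{hyp}) gives $\langle e^{-p'\xi_k}\rangle_k\le e^{-\tau'}$, where $\tau'=(\tau-o(1))b\ln4$. Each $\xi_k$ is known before the next active step. Successive conditioning therefore gives
\begin{equation}\label{mart}
\Big\langle\exp\Big(-p'\sum_k\xi_k+\tau'n_{\rm act}\Big)\Big\rangle\le1,
\end{equation}
where $n_{\rm act}$ is the number of active steps.

By (\ref{tail}) and the exponential Chebyshev inequality, there are at most $b^{0.9}n$ jumps, except with probability $e^{-b^{0.9}n/2}$. From now on assume this and $\mathcal A\le\sqrt b\,n$. By (\ref{count}), $\nu\ge n-C\sqrt b\,n$, and at most $Cb^{0.4}n$ steps $k<\nu$ are irregular. Hence
\begin{equation}\label{nact}
n_{\rm act}\ge(1-o(1))n-\log_4R_*-1 .
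\end{equation}

\emph{Survival of resonances.} Let $\xi_k>0$. By (\ref{c}), step $k$ changes the inner part of $u_k$ by at most $bX_k\alpha_k\hat z_k=o(z_k)$. For $k<l\le\nu$, Eqs.~(\ref{a}), (\ref{c}), (\ref{K}) and (\ref{z}) give
\begin{align}
\|1_{|x|<R_{k+1}}(u_{l+1}-u_l)\|&\le(R_{k+1}/R_l)^{1/4}\,bX_l\,\alpha_l\hat z_l\nonumber\\
&\le Cz_k\,2^{-(l-k)/2}\,bX_l\prod_{i=k}^{l-1}(1+2bX_i)^3 .\label{dist}
\end{align}
The terms with $l\le k+L$ sum to at most $Cb^{1/10-3/50}z_k=o(z_k)$. Call $k$ \emph{spoiled} if $\sum_{i=k}^l\sigma_i>(l-k)/50$ for some $l$ with $k+L<l\le\nu$. If $k$ is not spoiled, the terms with $l>k+L$ are at most $Cz_k2^{-(l-k)/2}e^{6(l-k)/50}$, and they also sum to $o(z_k)$.

Put $m_k=\|1_{|x|<R_k}u_\Lambda\|^2$. This sequence is nondecreasing and $m_0=1$. If $\xi_k>0$ and $k$ is not spoiled, we have shown that $m_{k+1}/m_k=(1+o(1))(1+W_k^2)$. Since $W_k>\delta$, it follows that $\ln(m_{k+1}/m_k)\ge(1-\delta)\xi_k$.

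It remains to count the spoiled steps. Their intervals $[k,l]$ have a subfamily with the same union that covers no point more than twice. So the union has at most $C\mathcal A$ points. It contains the disjoint blocks $[k,k+L]$, so at most $C\mathcal A/L\le Cb^{5/4}n$ steps are spoiled. Each has $\xi_k\le|\ln b|$, because $W_k\le4bX_k$. Therefore
\[
\ln\|1_{|x|<r}u_\Lambda\|^2\ge(1-\delta)\sum_k\xi_k-o(bn).
\]
Combining this with (\ref{act})--(\ref{nact}) proves the lemma.
\end{proof}

To pass to a complex energy $\zeta=E+i\eta$, we show that for $\Lambda\supset\Lambda_r$,
\begin{equation}\label{complex}
\av{Z_\Lambda(\zeta)^{-1}}\le C\sup_{|E'-E|\le\eta}\av{\|1_{|x|<r}u_\Lambda(E')\|^{-2}}+C\eta r .
\end{equation}
Put $M=1_{\Lambda_r}G_\Lambda(\zeta)$ and $f=u_\Lambda(\zeta)-\delta_0$. The resolvent identity gives
\[
1_{\Lambda_r}\big(u_\Lambda(E')-u_\Lambda(\zeta)\big)=(E'-\zeta)Mf+(E'-\zeta)^2MG_\Lambda(E')f .
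\]
At fixed $H$, apply (\ref{weak}) to a single Cauchy variable of width $\eta$ that shifts the energy. It shows that $\|MG_\Lambda(E')f\|\le C\|M\|\|f\|/\eta$ on at least half of $[E-\eta,E+\eta]$. If $\eta\|M\|\le1$, these $E'$ satisfy $\|1_{|x|<r}u_\Lambda(E')\|^2\le CZ_\Lambda(\zeta)$. Finally, $\av{\eta^2\|M\|^2}\le C\eta r$ by (\ref{weg}). This proves (\ref{complex}).

By (\ref{crude}), the hypothesis (\ref{hyp}) holds with $p=1$, $\delta=1/2$, $R_*=1/b$ and some $\tau>0$. Let $J$ be any interval, and let $Z_y$ be the norm $Z(E+i\eta)$ for the matrix $H_J$, with $y$ as the origin. In (\ref{complex}) take for $r$ the smaller of $\lfloor|J|^{1/8}\rfloor$ and the distance from $y$ to $\mathbb Z\setminus J$. Since $R_*^{\,b}=O(1)$, we obtain
\begin{equation}\label{spread}
\frac1{|J|}\sum_{y\in J}\av{Z_y^{-1}}\le C|J|^{-cb}\qquad\text{for }\eta=|J|^{-1/4}.
\end{equation}

\section{Resonance probability: the Gaussian limit}\label{s6}

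We return to the setting of Section~\ref{s4}, now with $R\ge R_b:=b^{-1/b}$. Then $|J|^{-cb}=o(1)$. We first deduce from (\ref{spread}) that the resonant vectors $\varphi_j$ are spread.

Let $\eta=|J|^{-1/4}\ge\kappa$. If $|\lambda_j|\le\kappa$ and $\|\Xi\varphi_j\|\le\eta$, then $\|(H_J-\zeta)\varphi_j\|\le3\eta$. By the formulas preceding (\ref{rep}),
\[
|\varphi_j(y)|\le3\eta\|(H_J-\zeta)^{-1}\delta_y\|\le3Z_y^{-1/2}.
\]
So every $j$ with $|\lambda_j|\le\kappa$ satisfies
\[
\sum_y|\varphi_j(y)|^4\le9\sum_y|\varphi_j(y)|^2Z_y^{-1}+\eta^{-2}\|\Xi\varphi_j\|^2 .
\]
Sum this over $|\lambda_j|\le\kappa'$, where $\kappa'\le\kappa$, and apply (\ref{weg}). In the first term we average over $\omega_y$ only, on which $Z_y$ does not depend. With (\ref{Xi}) and (\ref{spread}) we get
\begin{equation}\label{four}
\Big\langle\sum_{|\lambda_j|\le\kappa'}\sum_y|\varphi_j(y)|^4\Big\rangle\le C\kappa'|J|\big(|J|^{-cb}+|J|^{-1/2}\big)=o(\kappa'|J|).
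\end{equation}

Fix a large number $M$ and take $\kappa'=Mb/y_J$. By (\ref{dos}) and Chebyshev's inequality, the levels with $|\lambda_j|>\kappa'$ contribute $O(b/M)$ to $n_J(w)$. By (\ref{four}), the other levels have $\sum_y|\varphi_j(y)|^4=o(1)$, apart from a mean number $o(b)$ of exceptions. For them Lyapunov's central limit theorem applies to (\ref{sum}). The limit is real in the orthogonal class, and circular in the unitary class because $\av{h^2}=0$. Using (\ref{dos}) and letting $M\to\infty$ after $b\to0$, we find
\[
n_J(w)=\frac{\rho(E)b|J|}{y_J}\,\big(1+O(\delta)+o(1)\big)\int_{-\infty}^{\infty}\Pr(|g|>w|\theta|)\,d\theta .
\]
The integral equals $2\av{|g|}/w$, and $\sum_J|J|/y_J=2\ln4+O(\delta)$. In Lemma~\ref{red} let $b\to0$, then $\delta\to0$, then $\varepsilon\to0$. Uniformly over regular steps with $R_k\ge R_b$, this gives
\begin{equation}\label{sharp}
\Pr\nolimits_k(W_k>w)=\frac{4\rho(E)\av{|g|}}{w}\,b\ln4+o(b).
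\end{equation}
Eq.~(\ref{tail}) allows dominated convergence in $w$, and
\begin{equation}\label{int}
\int_0^\infty\big(1-(1+w^2)^{-p}\big)\frac{dw}{w^2}=\sqrt\pi\,\frac{\Gamma(p+1/2)}{\Gamma(p)} .
\end{equation}
Consequently
\begin{equation}\label{rate}
\av{1-(1+W_k^2)^{-p}}_k=(\tau_q+o(1))\,b\ln4,\qquad\tau_q=(q-1)c_q\av{|g|}.
\end{equation}

In the same way, (\ref{hyp}) holds with $R_*=R_b$ and any $\tau<\tau_q$, once $\delta$ is small. Apply Lemma~\ref{lower} to each site, with $r$ its distance to the complement of the sample. For $\Pi_N$ use (\ref{complex}) and cap $r$ at $\lfloor\eta^{-1+\sqrt b}\rfloor$, so that $\eta r\le\eta^{\sqrt b}$. Averaging (\ref{rep}) over the sites gives
\begin{equation}\label{up}
I_q(N)\le C(N/R_b)^{-(\tau_q-o(1))b},\qquad\Pi_N(\eta)\le C(\eta R_b)^{(\tau_2-o(1))b}.
\end{equation}
Since $\ln R_b=o(\ln N_b)$ and $b\ln N_b\to\infty$, this proves the inequalities ``$\ge$'' in (\ref{T1}) and (\ref{T2}).

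\section{Scaling exponents: the upper bound}\label{s7}

For $I_q$ put $r=\lfloor N/4\rfloor$ and $\eta=0$. For $\Pi_N$ put $r=\lfloor1/\eta\rfloor$ and $q=2$. At least half of the sites, taken as the origin, have $\Lambda\supset\Lambda_r$. By (\ref{rep}) it suffices to prove for these sites that
\begin{equation}\label{goal}
\av{Z_\Lambda^{-p}\,1_{|\Sigma_\Lambda|\le2}}\ge r^{-(\tau_q+o(1))b}.
\end{equation}

We run the process of Section~\ref{s3} at the real energy $E$, with $n$ and $\nu$ as in Lemma~\ref{lower}. In the range of the theorem, $\ln n$ and $|\ln b|$ are both $o(bn)$. Now put $\xi_k=\ln(1+W_k^2)$ at all regular steps $k<\nu$, and $\xi_k=0$ otherwise. Define a tilted probability measure by the density
\[
\prod_{k<\nu}\frac{e^{-p\xi_k}}{\av{e^{-p\xi_k}}_k}.
\]
By (\ref{tail}), each denominator is at least $1-Cb$ and $\av{\xi_k}_k\le Cb$. Each factor is thus at most $2$, so the bounds $\av{X_k^s}_k\le C$ and $\av{\xi_k}_k\le Cb$ persist under the tilted measure. We use (\ref{rate}) for the steps with $R_k\ge R_b$, and the bound $1-Cb$ for the earlier ones. This gives
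\begin{equation}\label{norm}
\prod_{k<\nu}\av{e^{-p\xi_k}}_k\ge b^C\,r^{-(\tau_q+o(1))b}.
\end{equation}

\emph{The steps before $\nu$.} Put $Y_k=\max(z_k,b^{1/4}\hat z_k)$. At a regular step $Y_k=z_k$, and (\ref{c}) and (\ref{z}) give
\[
Y_{k+1}/Y_k\le e^{\xi_k/2}(1+2b^{1.1}X_k).
\]
At an irregular step (\ref{K}) and (\ref{z}) give
\[
Y_{k+1}/Y_k\le1+b^{-1/4}\Delta_k\le(1+b^{1.1}X_{k-1})^2(1+2b^{0.55}X_k).
\]
Whether a step is regular is known before it is made. By (\ref{count}), the tilted mean number of irregular steps is at most $Cb^{s-0.1}n$. Since $\ln(1+x)\le Cx^s$, the logarithms of all the factors containing $X$ have total tilted mean at most
\[
C\big(b^{1.1s}+b^{0.55s}b^{s-0.1}\big)n=o(bn).
\]
Next, $\beta_0=b$ and $\beta_{k+1}\le(1/2+bX_k)\beta_k$ by (\ref{b}). So (\ref{d}) shows that $|\Sigma_\nu|^{s/2}$ has tilted mean at most $Cb^s$. By Markov's inequality, with tilted probability $1-o(1)$,
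\begin{equation}\label{event}
\ln Y_\nu^2\le\sum_k\xi_k+o(bn),\quad\sum_k\xi_k\le\sqrt b\,n,\quad|\Sigma_\nu|\le1,\quad\max_{k<\nu}X_k\le n^2 .
\end{equation}
On this event $\alpha_\nu$, $r/R_\nu$ and $\hat z_\nu/Y_\nu$ are at most $n^C$.

\emph{The last step.} The entries not yet revealed have their original law. With $v=1_{\Lambda\setminus\Lambda_{R_\nu}}Tu_\nu$ and $v'=v-i\eta(u_\nu-\delta_0)$ we have
\[
u_\Lambda(\zeta)=u_\nu-G_\Lambda(\zeta)v',\qquad|\Sigma_\Lambda(\zeta)-\Sigma_\nu|=|t^*G_\Lambda(\zeta)v'|\le Z_\Lambda^{1/2}\|v'\| .
\]
For $\eta=0$, Lemma~\ref{decay}(i) gives $\|G_\Lambda v\|\prec(\sqrt N+\alpha_\nu\sqrt{R_\nu})\beta_\nu$. For $\eta>0$, Eq.~(\ref{weg}) gives $\av{\|G_\Lambda v\|^2}_\nu\le C\beta_\nu^2/\eta$, and $\eta G_\Lambda$ is a contraction. Recall that $\beta_\nu=b\hat z_\nu/\sqrt{R_\nu}$. In both cases, given (\ref{event}),
\[
Z_\Lambda^{1/2}+\sqrt r\,\|v'\|\le n^CY_\nu
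\]
with probability $1-o(1)$. Since $n^CY_\nu=r^{o(1)}$, this implies $|\Sigma_\Lambda|\le2$.

We have found an event of tilted probability at least $1/2$ on which $|\Sigma_\Lambda|\le2$ and $Z_\Lambda^{-p}\ge\exp(-p\sum_k\xi_k-o(bn))$. Returning to the original measure cancels the factor $\exp(-p\sum_k\xi_k)$ and leaves the product (\ref{norm}). This proves (\ref{goal}), and with it (\ref{T1}) and (\ref{T2}).

\section{Conclusion}

For the ensembles (\ref{model}) we have found $d_q$, $q>1$, and $1-\mu$ to first order in $b$, with the limit of large size or long time taken first. They depend on the hopping only through its covariance. The virial expansion gives the correct first order if and only if $\av{|h|}=\av{|g|}$. In all other cases no power law for $I_2$ holds as $\ln N\to\infty$ uniformly in small $b$, since (\ref{T1}) and (\ref{T3}) would assign it two different exponents. So the conclusion of \cite{KOY} that the scaling sets in already at $b\ln N\ll1$ cannot be extended to general independent hopping. The Gaussian value of the leading coefficient, in contrast, holds throughout our class.

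The Cauchy component is needed for Lemma~\ref{lloyd}, and the boundedness of $h$ mainly for Appendix~\ref{appA}. The purely Gaussian ensemble is therefore not covered, and our results do not contradict those of \cite{KOY} for it. We have also not shown that the upper and lower exponents coincide at fixed $b$, only that they agree up to $o(b)$. Two natural questions remain: the shape of the crossover at $b\ln N\sim1$, and whether the $b^2$ term of \cite{KOY} is also independent of the law of $h$.

\appendix
\section{Decoupling of the source from the resolvent}\label{appA}

We prove that $(Q-Q')v$ is negligible, as used in Lemma~\ref{red}. Constants may depend on $\delta$. Put $\epsilon=b^{1/20}$, so that $\alpha\le\epsilon^2$. Let $\mathcal N$ be the diagonal matrix equal to $1$ on the inner sites and to $\epsilon$ on $J$. Define
\[
\tilde G=\frac b{R\epsilon^2}\,\mathcal NG_{\Lambda_R\cup J}\mathcal N,\qquad\tilde u=\mathcal Nu^J,\qquad\tilde T=\frac{R\epsilon}bT_J,\qquad\tilde Q=\frac bRQ .
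\]
The $J\times J$ block of $\tilde G$ is $\tilde Q$, the entries of $\tilde T$ are $O(\epsilon)$, and $1_J\tilde u=-\tilde Q\tilde Tu=-\epsilon Qv$. Let $\Psi$ be the matrix $\tilde G$ with the extra column $\tilde u$, and let $r_x$ be the norm of its row $x$.

With $U=1_J-GT_J^*$ we have $G_{\Lambda_R\cup J}=G+UQU^*$ and $u^J=u-UQv$. Moreover $\av{\|\mathcal NU\|^2}\le C\epsilon^2R$, $\av{\|v\|^2}\le Cb^2/R$ and $b\|G\|\le R\epsilon^2$. Hence (\ref{weak}) gives, for any number $M\ge4$,
\begin{equation}\label{apr}
\begin{gathered}
\Pr(\|\Psi\|>M)\le Cb/M,\qquad\av{\min(1,\|1_J\Psi\|^2)}\le Cb,\\
\av{\min(1,\|\tilde u-u\|^2)}\le C\epsilon b .
\end{gathered}
\end{equation}
Let $\chi\in[0,1]$ be a Lipschitz function of $\|\Psi\|$, equal to $1$ below $M$ and to $0$ above $2M$. From now on constants may also depend on $M$.

Resample one entry $\tilde T_{yx}$, with $y\in J$ and $|x|<R$. Let $d=O(\epsilon)$ be its change, and mark the new quantities by $\circ$. With $\Delta=d\,\delta_y\delta_x^*+\bar d\,\delta_x\delta_y^*$, the resolvent identity reads
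\[
\Psi^\circ-\Psi=-\tilde G(1+\Delta\tilde G)^{-1}\Delta\Psi .
\]
Suppose that $\|\Psi\|\le3M$. Inverting a $2\times2$ matrix shows that $(1+\Delta\tilde G)^{-1}\Delta-\Delta$ has entries $O(\epsilon^2r_y)$ at $xx$, $O(\epsilon^2r_x)$ at $yy$, and $O(\epsilon^2)$ at $xy$ and $yx$. Thus
\begin{equation}\label{diff}
\Psi^\circ-\Psi=-\tilde G\Delta\Psi+O(\epsilon^2r_xr_y)=O(\epsilon r_xr_y).
\end{equation}
If instead $\|\Psi\|>3M$, the same estimate with the two configurations exchanged shows that $\chi=\chi^\circ=0$.

We use the Efron--Stein inequality \cite{ES}: the variance of a function of independent variables is at most half the sum of its mean squared changes under resampling one variable. It extends to vectors by summing over components. We apply it to the entries of $\tilde T$ at fixed $H_J$, and then average over $H_J$. Let $B$ be the average of $\chi\tilde Q$ over $\tilde T$. Since $\sum_{x,y}r_x^2r_y^2\le\|\Psi\|^2\|1_J\Psi\|^2$, Eqs.~(\ref{apr}) and (\ref{diff}) give
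\begin{equation}\label{ES1}
\langle\|\chi\tilde Q-B\|^2\rangle\le C\epsilon^2b .
\end{equation}

Next consider
\[
F=\chi1_J\tilde u+B\tilde Tu=(B-\chi\tilde Q)\tilde Tu .
\]
Both $\chi$ and $\tilde Q$ are even in $\tilde T$, so the average of $F$ over $\tilde T$ vanishes. For $\|\Psi\|\le3M$, Eq.~(\ref{diff}) gives
\begin{align*}
F^\circ-F={}&d\,u(x)(B-\chi\tilde Q)\delta_y\\
&+\epsilon\,O\Big(r_y|\tilde u(x)-u(x)|+r_x|\tilde u(y)|+r_xr_y\big(\|1_J\tilde u\|+\epsilon\big)\Big).
\end{align*}
For $\|\Psi\|>3M$ only the first term is present. Summing the squares and using (\ref{apr}) and (\ref{ES1}), we obtain $\av{\|F\|^2}\le C\epsilon^3b$.

Let $\chi'$ and $\tilde Q'$ be built from $T_J'$. They are independent of $\tilde T$, so (\ref{ES1}) gives $\langle\|(B-\chi'\tilde Q')\tilde Tu\|^2\rangle\le C\epsilon^4b$. Subtracting and dividing by $\epsilon^2$,
\[
\av{\|(\chi Q-\chi'Q')v\|^2}\le C\epsilon b=o(b).
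\]
By (\ref{apr}), $\chi=\chi'=1$ except with probability $O(b/M)$, where the constant does not depend on $M$. Letting $b\to0$ and then $M\to\infty$ completes the proof.

\section{The first virial coefficient}\label{appB}

We prove (\ref{T3}). Here $N$ is fixed and constants may depend on it. By (\ref{weak}), $|\Sigma_\Lambda|\prec b^2$. Since $\rho$ is bounded and Lipschitz, replacing the prefactor in (\ref{rep}) by $\rho(E)$ costs $o(b)$. Write $Z_\Lambda=1+W^2$. Then $\Pr(W>w)\le Cb/w$, again by (\ref{weak}).

Except with probability $O(b^{3/2})$, at most one site $y\in\Lambda$ has $|V_y-E|\le b^{3/4}$. If there is none, then $W=O(b^{1/4})$. If there is one, eliminating the other sites gives
\[
u_\Lambda(y)=-\frac{t_y+O(b^{5/4})}{V_y-E+O(b^{5/4})},
\]
and the other components in $\Lambda$ are $O(b^{1/4})(1+|u_\Lambda(y)|)$. Therefore
\[
\Pr(W>w)=\frac{2\rho(E)\av{|h|}b}{w}\sum_{y\in\Lambda}\frac1{|y|}+o(b).
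\]
The average of the last sum over the position of the origin is $2\sum_{k=2}^N1/k$. Dominated convergence and (\ref{int}) now give (\ref{T3}).

\begin{thebibliography}{99}
\bibitem{CD} J. T. Chalker, G. J. Daniell, Phys. Rev. Lett. {\bf 61}, 593 (1988); J. T. Chalker, Physica A {\bf 167}, 253 (1990).
\bibitem{MFD} A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, T. H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).
\bibitem{KOY} V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko, \emph{Return probability and scaling exponents in the critical random matrix ensemble}, arXiv:1104.3872.
\bibitem{KOYC} V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko, E. Cuevas, Phys. Rev. B {\bf 82}, 161102(R) (2010).
\bibitem{ME} A. D. Mirlin, F. Evers, Phys. Rev. B {\bf 62}, 7920 (2000).
\bibitem{FOR} Y. V. Fyodorov, A. Ossipov, A. Rodriguez, J. Stat. Mech. (2009) L12001.
\bibitem{MG} C. Monthus, T. Garel, arXiv:1006.1510.
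\bibitem{BG} E. Bogomolny, O. Giraud, \emph{Perturbation approach to multifractal dimensions for certain critical random matrix ensembles}, arXiv:1106.5898.
\bibitem{VMR} D. A. Vega-Oliveros, J. A. M\'endez-Berm\'udez, F. A. Rodrigues, arXiv:1903.11733.
\bibitem{FYY} J. Fan, F. Yang, J. Yin, \emph{Localization lengths of power-law random band matrices}, arXiv:2604.12248.
\bibitem{Lev} L. S. Levitov, Phys. Rev. Lett. {\bf 64}, 547 (1990); Ann. Phys. (Leipzig) {\bf 8}, 697 (1999).
\bibitem{Lloyd} P. Lloyd, J. Phys. C {\bf 2}, 1717 (1969).
\bibitem{AM} M. Aizenman, S. Molchanov, Commun. Math. Phys. {\bf 157}, 245 (1993).
\bibitem{AENSS} M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker, G. Stolz, Invent. Math. {\bf 163}, 343 (2006).
\bibitem{Min} N. Minami, Commun. Math. Phys. {\bf 177}, 709 (1996).
\bibitem{GV} G. M. Graf, A. Vaghi, Lett. Math. Phys. {\bf 79}, 17 (2007); J.-M. Combes, F. Germinet, A. Klein, J. Stat. Phys. {\bf 135}, 201 (2009).
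\bibitem{ES} B. Efron, C. Stein, Ann. Statist. {\bf 9}, 586 (1981); J. M. Steele, Ann. Statist. {\bf 14}, 753 (1986).
\end{thebibliography}
\end{document}
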